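\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Bounding Goal-Reaching Value Error\\ with One Discounted Backup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In goal-conditioned reinforcement learning, critics trained with local gradient constraints are expected to predict reaching times over long distances. Yamada, Pence, and Singh justify this for their finite-horizon Hamiltonian through a global value error bound, which they prove by tracking the critic along two different trajectories. We give a shorter proof that tracks none. After rescaling and exponentiating, the largest violation of the bound is a number $M\in[0,1]$, and one Bellman backup over the horizon $\tau$ gives $M\leq e^{-\tau}M$. The argument is self-contained, yields both sides of the bound together with the original constants, and does not require compact reachable sets.
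\end{abstract}

\section{Introduction}\label{sec:intro}

Quasimetric methods for goal-conditioned reinforcement learning train a \emph{critic} $d_\theta(s,g)$ to predict the minimum time $d^\ast(s,g)$ from a state $s$ to a goal $g$ \citep{wang2023}. The supervision is local, while the goal may be far away. One therefore needs to know how local errors affect distant predictions. For ReQRL, which constrains the critic's gradient using the motions reachable in time $\tau$, \citet[Theorem~B.4]{yamada2026} prove
\[
    |d_\theta(s,g)-d^\ast(s,g)|\leq\Big(\epsilon+\frac{L\rho^2}{2\tau}\Big)d^\ast(s,g)+\beta.
\]
Here $\epsilon$ bounds the constraint residual, $L\rho^2/2$ the linearization error, and $\beta$ the error on a region around the goal.

Their proof first uses a Taylor estimate to bound the critic's descent over one horizon. Most of the work is in passing from this local estimate to the global one, which takes two constructions. For \emph{(i) the upper bound}, they sample a goal-reaching trajectory, locate the first sample in the goal region, sum the descents, and optimize over the trajectory. For \emph{(ii) the lower bound}, they obtain greedy successors from compactness and continuity, show that the greedy trajectory enters the goal region in finitely many steps, and sum again.

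\textbf{This paper.}
Our question is: \emph{can both bounds be obtained by looking only one horizon ahead?} They can, once the bound is restated as an ordering of three discounted values. A discounted backup shrinks any violation of that ordering, so the largest violation is zero. The change of variables is classical \citep{kruzhkov1975,bardi1990}; our observation is that, applied to two rescalings of the critic, it replaces both constructions with no loss in the constants.

Our contributions are \textbf{(a)} a proof of the full theorem without sampled or greedy trajectories, entry times, telescoping sums, or induction, and \textbf{(b)} as a by-product, the removal of its compactness and global continuity hypotheses.

\section{Background}\label{sec:background}

\textbf{Minimum-time control.}
We use the deterministic setting of \citet{yamada2026}. A feasible control from a state $s\in\mathcal S\subseteq\mathbb R^n$ has a duration and an endpoint in $\mathcal S$, and the empty control has duration zero. The value $d^\ast(s,g)$ is the infimum of the durations of feasible controls from $s$ to $g$. As in that work, we assume throughout that $d^\ast$ is finite, and that feasibility is preserved by joining controls and by splitting them at supported times (e.g., multiples of the time step in discrete time).

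\textbf{Finite-horizon Hamiltonian.}
Fix a supported time $\tau>0$. Let $\mathcal R_\tau(s)$ be the set of displacements $\delta$ such that some feasible control of duration $\tau$ leads from $s$ to $s+\delta$. The Hamiltonian of ReQRL is
\[
    H_\tau(s,p):=\frac1\tau\sup_{\delta\in\mathcal R_\tau(s)}\langle-p,\delta\rangle-1.
\]

\textbf{Conditions on the critic.}
Fix $g\in\mathcal S$, and abbreviate $d:=d^\ast(\cdot,g)$ and $f:=d_\theta(\cdot,g)$, both real-valued. For a set $\mathcal B\subseteq\mathcal S$ and constants $\beta,\epsilon,L,\rho\geq0$, the conditions are:
\begin{itemize}
    \item[\textbf{(A1)}] $\mathcal B$ contains every state with $d\leq\tau$, and $|f-d|\leq\beta$ on $\mathcal B$.
    \item[\textbf{(A2)}] $|H_\tau(s,\nabla f(s))|\leq\epsilon$ for all $s\in\mathcal S\setminus\mathcal B$.
    \item[\textbf{(A3)}] The segments $[s,s+\delta]$ with $s\in\mathcal S\setminus\mathcal B$ and $\delta\in\mathcal R_\tau(s)$ have Euclidean length at most $\rho$, and they lie in an open set on which $f$ has an $L$-Lipschitz gradient.
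\end{itemize}
We write $\eta:=\epsilon+L\rho^2/(2\tau)$.

\section{From Reaching Times to Discounted Values}\label{sec:idea}

We would like to take the worst error over all states and show that one backup reduces it. A small example shows why the error must first be measured differently.

\textbf{Example.}
Take $\mathcal S=[0,\infty)$, $g=0$, and $\dot s=a$ with $|a|\leq1$, so that $d(s)=s$. Let $\mathcal B=[0,\tau]$. A linear critic $f(s)=cs$ has $H_\tau=|c|-1$ outside $\mathcal B$, with $L=0$ and $\beta=|c-1|\tau$. For $c=1\pm\epsilon$ with $0<\epsilon<1$, the error is exactly $\epsilon s$. For $c=-1$, the residual vanishes, yet the error is $2s$.

\emph{What must a proof account for?} The first case shows that $\sup|f-d|$ can be infinite, so this quantity cannot be contracted. The second shows that the proof must use a lower bound on $f$. Exponentiation handles both points, since $h\geq0$ implies $0<e^{-h}\leq1$.

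\textbf{How does descent relate to discounting?}
Let $\gamma:=e^{-\tau}<1$. For functions $h$ and $W$ on $\mathcal S$, define the \emph{greatest descent} and the \emph{discounted backup} by
\[
    Dh(s):=\sup_{\delta\in\mathcal R_\tau(s)}\big[h(s)-h(s+\delta)\big],
    \qquad
    \Gamma W(s):=\gamma\sup_{\delta\in\mathcal R_\tau(s)}W(s+\delta).
\]
The backup preserves pointwise order, and $\Gamma(W+c)=\Gamma W+\gamma c$ for a constant $c$. Wherever $Dh$ is finite, factoring $e^{-h(s)}$ out of the supremum gives
\begin{equation}
    \Gamma e^{-h}=e^{Dh-\tau}\,e^{-h}.
    \label{eq:exp}
\end{equation}
Thus, the sign of $Dh-\tau$ decides whether the backup raises or lowers $e^{-h}$. The critic's descent is only approximately $\tau$, but dividing the critic by $1-\eta$ or by $1+\eta$ will fix this sign.

\section{Theoretical Analysis}\label{sec:proof}

We begin with the two local facts. The first is Bellman's principle and the second is the Taylor estimate of \citet{yamada2026}. We prove both.

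\begin{lemma}[Descent over one horizon]\label{lem:descent}
Under (A1)--(A3), $Dd=\tau$ and $|Df-\tau|\leq\eta\tau$ on $\mathcal S\setminus\mathcal B$.
\end{lemma}

\begin{proof}
Let $s\in\mathcal S\setminus\mathcal B$, so $\tau<d(s)<\infty$. By splitting and joining, the durations of feasible controls from $s$ to $g$ are exactly the numbers $\tau+t$, where $t$ is the duration of a feasible control from $s+\delta$ to $g$ for some $\delta\in\mathcal R_\tau(s)$. Taking infima gives $Dd(s)=\tau$. Next, for $\delta\in\mathcal R_\tau(s)$, (A3) gives
\[
    \big|f(s)-f(s+\delta)-\langle-\nabla f(s),\delta\rangle\big|
    =\Big|\int_0^1\langle\nabla f(s)-\nabla f(s+r\delta),\delta\rangle\,\mathrm dr\Big|
    \leq\frac{L\rho^2}{2}.
\]
Hence $Df(s)$ is within $L\rho^2/2$ of $\sup_\delta\langle-\nabla f(s),\delta\rangle$, which is within $\epsilon\tau$ of $\tau$ by (A2).
\end{proof}

One backup now turns these local facts into the global bound.

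\begin{theorem}[Global value error]\label{thm:main}
Suppose that (A1)--(A3) hold, $f\geq0$ on $\mathcal S$, and $\eta=\epsilon+L\rho^2/(2\tau)<1$. Then
\begin{equation}
    |f(s)-d(s)|\leq\eta\,d(s)+\beta\qquad\text{for all }s\in\mathcal S.
    \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
At each state, (\ref{eq:main}) is equivalent to $W_-\leq W\leq W_+$, where
\[
    W_-:=\exp\Big(-\frac{f+\beta}{1-\eta}\Big),\qquad
    W:=\exp(-d),\qquad
    W_+:=\exp\Big(-\frac{f-\beta}{1+\eta}\Big).
\]
These functions are positive and $W_-,W\leq1$, so the largest violation
\[
    M:=\sup_{\mathcal S}\,\max\{0,\;W_--W,\;W-W_+\}
\]
lies in $[0,1]$. On $\mathcal B$ there is no violation, by (A1). Outside $\mathcal B$, Lemma~\ref{lem:descent} says that $Df/(1-\eta)\geq\tau$, $Dd=\tau$, and $Df/(1+\eta)\leq\tau$. By (\ref{eq:exp}), this means $\Gamma W_-\geq W_-$, $\Gamma W=W$, and $\Gamma W_+\leq W_+$. Therefore, outside $\mathcal B$,
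\[
    W_-\leq\Gamma W_-\leq\Gamma(W+M)=W+\gamma M,
    \qquad
    W=\Gamma W\leq\Gamma(W_++M)\leq W_++\gamma M.
\]
Hence $M\leq\gamma M$, and so $M=0$.
\end{proof}

Theorem~\ref{thm:main} contains Theorem~B.4 of \citet{yamada2026}. Their statement has the same conclusion and also assumes that $f$ is continuous, that $f(g)=0$, and that every $\mathcal R_\tau(s)$ is nonempty and compact. Continuity and compactness serve there to select greedy successors, whereas no supremum above needs to be attained. The example in Section~\ref{sec:idea} shows that $f\geq0$ cannot simply be omitted, and that the coefficient of $d$ cannot be reduced when $L=0$.

\section{Related Work}\label{sec:related}

\textbf{Value error from residuals.}
The theorem and its local Taylor step are due to \citet{yamada2026}, whose proof is the only earlier one we know. Closely related, \citet[Theorem~2]{liu2026} bounds the relative error of approximate Hamilton-Jacobi-Bellman solutions for control-affine systems. That proof also argues separately along a greedy trajectory, shown to converge, and an arbitrary admissible one. For undiscounted shortest-path problems, residual bounds have been derived by estimating the time to termination \citep{hansen2011}, and uniqueness for Bellman's equation by summing along terminating policies \citep{bertsekas2015}. Absorbing a residual into a multiple of the running cost is the idea behind relaxed dynamic programming \citep{lincoln2006}.

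\textbf{Exponential transforms and contraction.}
The exponential change of variables for Eikonal equations is due to \citet{kruzhkov1975}. \citet{bardi1990} use it to approximate the minimum time function through a discounted fixed-point equation, and it remains standard in numerical work \citep{akian2024}. Deriving contraction from monotonicity and the discounting of constants goes back to \citet{blackwell1965}. Rescaling a subsolution is likewise a familiar device in Eikonal comparison arguments \citep{ishii1987}. Our proof combines these ideas and invokes no theorem from these works.

\section{Conclusion}\label{sec:conc}
We proved the value error bound for ReQRL by rewriting it as an ordering of three discounted values. In this form, the passage from local constraints to global accuracy is the single inequality $M\leq\gamma M$, which covers overestimation and underestimation together. Appendix~\ref{app:limit} describes the scope of the result.

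\appendix
\section{Limitations and Future Work}\label{app:limit}
Like the original, Theorem~\ref{thm:main} concerns deterministic dynamics and true reachable sets. It assumes accuracy on $\mathcal B$, together with smoothness and a residual bound at every state outside $\mathcal B$. It does not show that training on sampled states with estimated reachable sets produces such a critic. Stochastic dynamics would need a further argument, because (\ref{eq:exp}) relies on the exponential commuting with a supremum, and it does not commute with an expectation.

\end{document}
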